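# Probably Approximately Admissible Heuristics by Random Hold-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the guarantee behind Girshick's heuristic coarse-to-fine detector. Suppose that each of $n$ search heuristics is set to the largest remaining score gain seen in $m>\frac n\epsilon\ln\frac n\delta$ independent examples. Then, with probability greater than $1-\delta$, the heuristics are admissible on all but an $\epsilon$ fraction of future examples. When the heuristics are computed from one common sample, as they are in the detector, we prove this by bounding the probability of a single event from below and from above. The proof gives the original constants for every distribution, without constructing quantiles or dividing the error among the heuristics. A second short argument covers samples with arbitrary dependence between heuristics, as well as the companion theorem on pruning thresholds. The bounds are known, and our contribution is the proofs.

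# Chapter 1: Introduction

Imagine a detector that looks for a bicycle one part at a time: first a coarse outline, then a wheel, then the seat. To decide which candidate to extend next, it needs an optimistic estimate of how much score the remaining parts can add. An estimate that is valid for every possible image is too loose to be useful. Girshick [7] instead uses the largest gain observed on a set of positive examples. His main statistical result, Theorem 3 of [7], says that this estimate is rarely too small.

This paper gives a simpler explanation of that fact. Only a few examples determine the estimates, so a random part of the sample can often be set aside without changing them. The examples set aside then form a test set on which the estimates make no mistakes. We proceed in two steps.

1. We prove the theorem, with its original constants, for heuristics computed from a common sample (Chapter 2). This is our main simplification.
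2. We give a separate short proof that allows any dependence between the samples used for different heuristics (Chapter 3). It also covers the pruning thresholds.

Neither proof relies on a cited result.

## 1.1 The Statistical Framework

Fix a model with $n\ge1$ parts, an order on the parts, and a distribution $D$ over (image, configuration) pairs. All three are fixed before sampling. Write $[n]=\{1,\dots,n\}$. For a pair drawn from $D$, let $S_j$ be the real-valued score of its first $j$ parts, so that $S_n$ is the full score. The gain remaining at level $j$ is

$$h_j^*=S_n-S_j. \tag{1.1}$$

In particular, $h_n^*=0$. The *error* of a vector of constant heuristics $\hat h=(\hat h_1,\dots,\hat h_n)$ is the probability that it is inadmissible on a fresh pair:

$$\operatorname{err}(\hat h)=P_D\big(h_j^*>\hat h_j\text{ for some }j\in[n]\big).$$

Let $\mathcal H_j$ consist of $m\ge1$ independent draws of $h_j^*$, and set $\hat h_j=\max\mathcal H_j$. Throughout, $0<\epsilon,\delta<1$. Theorem 3 of [7] states that

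$$m>\frac n\epsilon\ln\frac n\delta\quad\Longrightarrow\quad P\big(\operatorname{err}(\hat h)>\epsilon\big)<\delta. \tag{1.2}$$

In [7], Section 3.2 starts from a single sample from $D$, and Section 5.3 reads every $\mathcal H_j$ off the same examples. We call this the *common sample* setting. The theorem as printed does not say how the $\mathcal H_j$ are related, so we also prove it without that assumption.

## 1.2 From Quantiles to Hold-Out

The proof in [7] follows the classical argument for learning rectangles [1, 8]. It bounds the error by a sum over levels and constructs a tail of probability exactly $\epsilon/n$ at each level. It then computes the probability that the sample misses each tail, and sums over levels again.

Such a tail need not exist when the distribution has atoms. The usual repair defines a generalized quantile and proves two inequalities for it, one for the open tail and one for the closed tail. Tassarotti et al. [11] found this to be the hardest step in formally verifying the one-dimensional case. The hold-out proof never selects a tail, so it needs no such repair.

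# Chapter 2: The Hold-Out Proof

## 2.1 Setting Examples Aside

Let $Y$ be a random vector in $\mathbb R^d$, and let $Y^1,\dots,Y^m$ be independent copies of it. A vector $u$ *covers* $y$ if $y_j\le u_j$ for every $j$. Let $\operatorname{err}(u)$ be the probability that $u$ fails to cover a fresh copy of $Y$. For $K\subseteq[m]$, let $u_K$ be the coordinatewise maximum of $\{Y^i:i\in K\}$, with $\max\emptyset=-\infty$.

**Lemma 1** (Hold-out bound). *For every $0<q<1$,*

$$(1-q)^d\;P\big(\operatorname{err}(u_{[m]})>\epsilon\big)\;\le\;(1-q\epsilon)^m. \tag{2.1}$$

*Proof.* Set each example aside with probability $q$, independently of everything else, and let $K$ index the examples that are kept. Let $A$ be the event that $\operatorname{err}(u_K)>\epsilon$ and yet $u_K$ covers every example set aside. We show that $P(A)$ lies between the two sides of (2.1).

First fix a sample with $\operatorname{err}(u_{[m]})>\epsilon$, and choose one example attaining the maximum in each coordinate. With probability at least $(1-q)^d$, all the chosen examples are kept. In that case $u_K=u_{[m]}$, and $A$ occurs. This gives the lower bound.

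Now fix instead $K$ and the kept examples. The others are still independent copies of $Y$. If $\operatorname{err}(u_K)>\epsilon$, then $u_K$ covers them all with probability at most $(1-\epsilon)^{m-|K|}$. Since $m-|K|$ is binomial with parameters $m$ and $q$,

$$P(A)\le E\big[(1-\epsilon)^{m-|K|}\big]=(1-q\epsilon)^m.\qquad\square$$

## 2.2 Probably Approximately Admissible Heuristics

The last heuristic is never in error, so only $n-1$ maxima matter. This is what lets Lemma 1 reproduce the constants in (1.2).

**Theorem 2** (Common sample). *If $\mathcal H_1,\dots,\mathcal H_n$ are computed from the same $m$ independent draws from $D$, then*

$$P\big(\operatorname{err}(\hat h)>\epsilon\big)\le n\Big(1-\frac\epsilon n\Big)^m. \tag{2.2}$$

*In particular, (1.2) holds.*

*Proof.* Since $h_n^*=\hat h_n=0$, level $n$ contributes no error, and the case $n=1$ is trivial. For $n\ge2$, apply Lemma 1 to $Y=(h_1^*,\dots,h_{n-1}^*)$ with $q=1/n$. Bernoulli's inequality gives $(1-\frac1n)^{n-1}\ge\frac1n$, which proves (2.2). The right side of (2.2) is at most $ne^{-m\epsilon/n}$, and this is less than $\delta$ when $m>\frac n\epsilon\ln\frac n\delta$. $\square$

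Inequality (2.2) is exactly inequality (3.8) of [7]. We chose $q=1/n$ only to match it, and other choices can do better.

**Corollary 3** (Holding out half). *In the common sample setting, $P(\operatorname{err}(\hat h)>\epsilon)<\delta$ whenever*

$$m>\frac2\epsilon\Big((n-1)\ln2+\ln\frac1\delta\Big).$$

*Proof.* The same argument with $q=1/2$ bounds the probability by $2^{n-1}e^{-m\epsilon/2}$. $\square$

For example, with $n=6$ and $\epsilon=\delta=0.01$, condition (1.2) asks for 3839 examples, while Corollary 3 asks for 1615.

## 2.3 Related Work

Probably approximately admissible thresholds were later used in the detection cascades of Felzenszwalb, Girshick, and McAllester [6]. The idea that examples which do not determine a hypothesis can serve as its test set goes back to the sample compression bounds of Littlestone and Warmuth [9].

The closest earlier argument is that of Bousquet, Hanneke, Moran, and Zhivotovskiy [2] for stable compression schemes. They cut the sample into blocks and take a union bound over a family of hold-out sets, one of which must avoid the determining examples. Their bound already has the order of Corollary 3. We replace their family by one random set, which removes both that union bound and the rounding of block sizes. Thinning a sample and asking whether a few determining objects survive is the technique of Clarkson and Shor [5].

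Sharper bounds, in the form of binomial tails, are known from the scenario approach to optimization [4]. Calafiore [3] treats a general class of rules that includes bounding boxes with ties, and Lemma 1 follows from his Theorem 1 by a Chernoff bound. He also computes the effect of deleting one random example in two ways (his equation (8)). His equation (17), a special case of a bound of Garatti and Campi, is an analogue of (2.1) for subsamples of fixed size.

We therefore claim no new inequality. We offer the direct derivation of (2.1), and the observation that $d=n-1$ and $q=1/n$ turn it into Girshick's theorem. We are not aware of this proof in print, although its ingredients are familiar.

## 2.4 Discussion

The proof uses two facts: a maximum is attained by one example, and a fixed hypothesis with large error rarely passes an independent test. It requires no quantile, limit, or induction, and neither of the two sums over levels from Section 1.2 appears. Atoms need no special treatment, because any maximizing example will do. The common sample is used in one place, where an example that has been set aside must be a fresh draw from $D$ at all levels at once.

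# Chapter 3: Dependent Samples and Thresholds

## 3.1 Arbitrary Dependence Between Levels

If the samples at different levels are related in an unknown way, we can still use one draw as a hypothesis and the others as its test set. We do this one level at a time, and remove the cost of choosing that draw by taking roots. This last device is known as the tensor power trick [10].

**Theorem 4** (Arbitrary dependence). *Let $Y$ be a random vector in $\mathbb R^n$. For each $j\in[n]$, let $u_j$ be the maximum of $m$ independent draws of $Y_j$. Whatever the dependence between the draws for different $j$,*

$$P\big(\operatorname{err}(u)>\epsilon\big)\le n\Big(1-\frac\epsilon n\Big)^m.$$

*In particular, this probability is less than $\delta$ when $m>\frac n\epsilon\ln\frac n\delta$.*

*Proof.* Call a number $y$ *low for level $j$* if $P(Y_j>y)>\epsilon/n$, and let $b_j$ be the probability that a draw of $Y_j$ is low. Consider $N$ independent draws of $Y_j$. If all are low, then some draw is low and none of the other $N-1$ exceeds it. Conditioning on each of the $N$ candidates in turn gives

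$$b_j^N\le N\Big(1-\frac\epsilon n\Big)^{N-1}.$$

Taking $N$-th roots and letting $N\to\infty$ yields $b_j\le1-\epsilon/n$.

If $\operatorname{err}(u)>\epsilon$, then by the union bound some $u_j$ is low for level $j$. Every number below a low number is low, so all $m$ draws at that level are low. This has probability at most $\sum_j b_j^m\le n(1-\epsilon/n)^m$. The last claim follows as in Theorem 2. $\square$

Taking $Y_j=h_j^*$ proves (1.2) with no assumption relating the $\mathcal H_j$, which is Theorem 3 of [7] as printed.

This argument avoids quantiles, but it keeps both sums of the classical proof. The inequality $b_j\le1-\epsilon/n$ is a standard property of distribution functions, and it also follows quickly from continuity of measure. For arbitrary dependence we therefore claim a short and complete proof, but not one that is simpler than the best form of the classical argument.

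## 3.2 Probably Approximately Admissible Thresholds

Girshick sets the pruning threshold $t_j$ to the minimum of $m$ independent draws of $S_j$. These thresholds can wrongly prune a fresh example only if $S_j<t_j$ for some $j$. Apply Theorem 4 with $Y_j=-S_j$, so that $u_j=-t_j$. It follows that when $m>\frac n\epsilon\ln\frac n\delta$, the thresholds have error greater than $\epsilon$ with probability less than $\delta$. This is Theorem 4 of [7].

# Chapter 4: Conclusions

We have reproved Girshick's guarantees for sampled heuristics and thresholds, with their original constants and for all score distributions. For heuristics computed from a common sample, the proof reduces to setting aside each example with probability $1/n$ and estimating one event in two ways. Setting aside half of the examples instead gives a sample size of order $(n+\ln\frac1\delta)/\epsilon$. Like the original theorems, these results assume that the model and part order are fixed before the sample is drawn. They do not cover the reuse of training data described in Section 5.3 of [7].
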